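\documentclass[]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin = 1in]{geometry}
\usepackage[colorlinks=true, linkcolor=purple, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\newcommand{\dem}{\mathrm{dem}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\Z}{\mathbb{Z}}

\title{Competitive Equilibria for Bivalued Goods: A Half-Integer Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Fisher markets with indivisible goods and additive valuations in which every good is worth $1$ or $k>1$ to every agent. We determine the ratios $k$ for which a competitive equilibrium is guaranteed once ties between budgets are broken. If $2k$ is an integer, every instance has a Pareto optimal competitive equilibrium for all budgets outside finitely many hyperplanes, with any number of agents and goods. For every other $k$, we construct an instance that has no competitive equilibrium for any budgets close to equal. For integer ratios, which may even differ between agents, we compute an equilibrium in polynomial time for generic rational budgets. For half-integer ratios, we prove existence by combining the Gallai--Edmonds decomposition with a fixed point argument.
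\end{abstract}

\section{Introduction}

Markets are among the oldest methods of fair division. Each agent receives a budget that reflects her entitlement and buys a best bundle that she can afford. If the purchases clear the market, the outcome is a \emph{competitive equilibrium} (CE). For divisible goods and equal budgets, this yields an envy-free and Pareto optimal (PO) allocation \cite{Varian74}.

For \emph{indivisible} goods, a CE need not exist: two agents with equal budgets either both can afford a single good or both cannot. This obstacle disappears under any small change of the budgets. Budish \cite{Budish11} used such perturbations to obtain equilibria that clear the market approximately. Babaioff, Nisan and Talgam-Cohen \cite{BNT21} asked when an \emph{exact} CE exists for \emph{generic} budgets. They proved existence for two additive agents in several cases, including almost equal budgets and identical valuations. Segal-Halevi \cite{SegalHalevi20} showed that generic existence fails for four additive agents and four goods. Thus a positive result for many agents and many goods must restrict the valuations.

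\emph{Bivalued} valuations, where every good is worth $1$ or $k$, are a natural candidate, since they admit unusually strong fairness guarantees. Allocations that are PO and envy-free up to any good (EFX) exist \cite{ABFHV21} and can be computed efficiently \cite{BuLLLT24}. Recent work obtains EFX and PO \cite{Personalized27}, and exact maximin shares \cite{Zhang26}, even when the ratio $k$ depends on the agent.

Fisher markets are a main tool in this area, but in a different role. The algorithms of \cite{BKV18,GargM21,LiuZhang26} give each agent only goods of maximum bang-per-buck, and they balance the spendings only approximately. Similarly, the rounding of Barman and Krishnamurthy \cite{BK19} may change a budget by the price of a whole good. Liu and Zhang \cite{LiuZhang26} exposed a limit of this approach. On the instance $v_1=(5,5,5,1,1)$, $v_2=(1,1,1,1,5)$, the algorithm of \cite{GargM21} raises prices forever while trying to balance the spendings. They obtain weighted EFX by tolerating an imbalance of a factor $k$. Their instance nevertheless has a CE with equal budgets: at prices $(2,2,2,2,4)$ and budgets $6$, agent~1 buys the first three goods and agent~2 buys the last two. Agent~2 spends her change on a good that does not have maximum bang-per-buck.

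This suggests asking whether bivalued markets can be cleared at the \emph{given} entitlements. We show that the answer depends on the arithmetic of $k$. We say that a statement holds for \emph{generic budgets} if it holds for all positive budget vectors outside a finite union of hyperplanes. Our first result is negative (proof in Appendix~\ref{sec: counterexample}).

\begin{theorem}\label{thm: counterexample}
Let $k>1$ with $2k\notin\Z$. There are a $\{1,k\}$-valued instance and a number $\tau>0$ such that no CE exists for any budgets with $\max_i b_i\le(1+\tau)\min_i b_i$.
\end{theorem}

For all remaining ratios we prove existence, for any number of agents and goods.

\begin{theorem}\label{thm: integer}
Suppose that each agent $i$ has values in $\{1,k_i\}$ for an integer $k_i\ge2$. For generic budgets, a CE with a PO allocation exists. For generic rational budgets, it can be computed in polynomial time.
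\end{theorem}

\begin{theorem}\label{thm: half}
Let $k\in\{\frac32,\frac52,\frac72,\ldots\}$. Every $\{1,k\}$-valued instance has a CE with a PO allocation for generic budgets.
\end{theorem}

\begin{corollary}
For a real number $k>1$, the following are equivalent: (i) $2k\in\Z$; (ii) every $\{1,k\}$-valued instance has a CE for generic budgets; (iii) every $\{1,k\}$-valued instance has a CE for some budgets arbitrarily close to equal.
\end{corollary}

To the best of our knowledge, the generic existence question had not been answered for this class. A CE implies several guarantees at once. No agent envies an agent with a smaller budget, and every agent gets her AnyPrice share \cite{BEF21}. With almost equal budgets, our equilibria are also EFX (Corollary~\ref{cor: EFX}).

Theorem~\ref{thm: half} is the main technical contribution. At half-integer ratios, an agent may accept any even number of high goods but no odd number, so her demand has holes. We describe such demands by matchings in a non-bipartite graph, and we repair a wrong parity by discounting a single good. The Gallai--Edmonds decomposition shows that no agent can profit by collecting these discounts.

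The link between half-integer ratios and parity-constrained matchings is due to Akrami et al.~\cite{Akrami22}. They proved that maximizing Nash welfare is polynomial for integer and half-integer $k$, and NP-hard for the other rational $k$. We find the same boundary for an existence question. Our proofs do not use their results.

\paragraph{Paper Structure.} Section~\ref{sec: pre} defines the market and collects our tools. Sections~\ref{sec: integer} and~\ref{sec: half} treat integer and half-integer ratios. Section~\ref{sec: conclusion} lists the questions that remain open.

\section{Preliminaries}\label{sec: pre}

An instance consists of a set $N$ of $n$ agents and a set $M$ of $m\ge1$ goods. Agent $i$ \emph{likes} the goods in a set $L_i\subseteq M$. Her valuation is additive, with $v_i(e)=k_i>1$ for $e\in L_i$ and $v_i(e)=1$ otherwise. The instance is \emph{$\{1,k\}$-valued} if all $k_i$ equal $k$. An \emph{allocation} $X=(X_1,\ldots,X_n)$ is a partition of $M$. It is \emph{PO} if no allocation is at least as good for all agents and better for one. It is \emph{EFX} if $v_i(X_i)\ge v_i(X_j\setminus\{e\})$ for all $i,j\in N$ and $e\in X_j$. We write $(z)_+=\max\{z,0\}$, and a maximum over the empty set is $0$.

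\paragraph{Fisher Market.} Each agent has a budget $b_i>0$ and each good has a price $p(e)\ge0$. Prices are additive, and unspent money has no value.

\begin{definition}[CE]
A bundle $X_i$ is \emph{optimal} for budget $b_i$ if $p(X_i)\le b_i$ and every $S\subseteq M$ with $v_i(S)>v_i(X_i)$ has $p(S)>b_i$. An allocation $X$ and prices $p$ form a \emph{competitive equilibrium} if every $X_i$ is optimal for $b_i$.
\end{definition}

Because of indifferences, Pareto optimality needs a separate argument. Call $X_i$ \emph{cheapest} at prices $p$ if $v_i(S)\ge v_i(X_i)$ implies $p(S)\ge p(X_i)$, and $v_i(S)>v_i(X_i)$ implies $p(S)>p(X_i)$.

\begin{lemma}\label{lem: PO}
If every $X_i$ is cheapest at the same prices $p$, then $X$ is PO.
\end{lemma}
\begin{proof}
An allocation dominating $X$ would have total price greater than $p(M)$.
\end{proof}

\begin{lemma}\label{lem: dense}
If a CE with a PO allocation exists for a dense set of budget vectors, then one exists for generic budgets.
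\end{lemma}
\begin{proof}
For a PO allocation $X$, let $C_X$ be the set of budgets at which $X$ is part of a CE. The CE conditions are finitely many weak or strict linear inequalities in $(b,p)$. By Fourier--Motzkin elimination, $C_X$ is defined by finitely many such inequalities in $b$. Remove the corresponding hyperplanes, for all $X$. Each remaining open cell meets some $C_X$ by density, and is then contained in it.
\end{proof}

\paragraph{Types and Demand.} Fix an agent with ratio $k$. A \emph{type} is a pair $(x,y)$ of non-negative integers, standing for $x$ liked goods and $y$ other goods. Its \emph{count} is $x$, its \emph{value} is $kx+y$, and its \emph{$\rho$-cost} is $\rho x+y$. For $B\ge0$ and $1\le\rho\le k$, let $\dem(B,\rho)$ be the most valuable type of $\rho$-cost at most $B$, with ties broken toward the largest count.

\begin{lemma}\label{lem: uniform}
Suppose that all goods cost at least $1$ and that the goods in $L_i$ cost at least $\rho\in[1,k_i]$. Let $X_i$ consist of $x$ liked goods of price $\rho$ and $y$ further goods of price $1$. Assume that $(x,y)=\dem(B,\rho)$, or that $\rho=k_i$ and $(x,y)$ has the same value as $\dem(B,\rho)$. Then $X_i$ is optimal for budget $B$ and is cheapest.
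\end{lemma}
\begin{proof}
Every bundle costs at least the $\rho$-cost of its type. So bundles of value above $k_ix+y$ cost more than $B$. The bundle $X_i$ is affordable and has value at least $k_ix+y$, hence exactly this value. A type of value $W$ and count $x'$ has $\rho$-cost $W-(k_i-\rho)x'$. If $\rho<k_i$ and $W=k_ix+y$, the tie-breaking rule gives $x'\le x$. Thus no bundle of the same value is cheaper.
\end{proof}

\begin{lemma}\label{lem: greedy}
If $\rho\le\lfloor k\rfloor$, then $\dem(B,\rho)=(x,\lfloor B-\rho x\rfloor)$ with $x=\lfloor B/\rho\rfloor$.
\end{lemma}
\begin{proof}
Giving up $j$ liked goods pays for at most $\lceil j\rho\rceil\le jk$ additional goods of value $1$.
\end{proof}

\paragraph{Matchings.} We use three classical results.

\begin{fact}[Demange \cite{Demange82}, Leonard \cite{Leonard83}]\label{fact: dual}
Consider a bipartite graph with sides $U,U'$ and edge weights $w$. Let $\Phi$ be the maximum weight of a matching, and let $\Phi_{-u}$ be the maximum after deleting $u\in U$. Put $q(u)=\Phi-\Phi_{-u}$. There is $\pi:U'\to\mathbb{R}_{\ge0}$ with $q(u)+\pi(a)\ge w(ua)$ on every edge $ua$ and $\sum_u q(u)+\sum_a\pi(a)=\Phi$. Consequently, the edges of any maximum weight matching are tight, and $\pi$ vanishes on the vertices that it leaves uncovered.
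\end{fact}

\begin{fact}[Mendelsohn--Dulmage, see \cite{LP86}]\label{fact: MD}
If one matching of a bipartite graph covers $S\subseteq U$ and another covers $S'\subseteq U'$, then their union contains a matching covering $S\cup S'$.
\end{fact}

\begin{fact}[Gallai--Edmonds, see \cite{LP86}]\label{fact: GE}
In a graph $H$, let $D$ be the set of vertices missed by some maximum matching, and let $A$ be the set of their neighbors outside $D$. Every component $K$ of $H[D]$ is factor-critical, i.e., $K-v$ has a perfect matching for each $v\in K$. The graph $H-D-A$ has a perfect matching. Every maximum matching matches the vertices of $A$ into distinct components of $H[D]$.
\end{fact}

\section{Equilibria for Integer Ratios}\label{sec: integer}

In this section, we prove Theorem~\ref{thm: integer}. Replacing a ratio $k_i>m+1$ by $m+1$ does not change how agent $i$ ranks bundles, so we assume $k_i\le m+1$. We search for the right \emph{base price} $p_0>0$, the price at which agents spend their change.

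Given $p_0$, give agent $i$ slots $s=1,\ldots,m+1$, each adjacent to the goods in $L_i$. Slot $s$ has weight $\min\{b_i/s,\,k_ip_0\}$; these are the quotients of Jefferson's apportionment method, with a cap. Add $m+1$ dummy slots of weight $p_0$, adjacent to all goods. An edge has the weight of its slot. Take a maximum weight matching $\mu$. It covers all goods, and we may assume that it covers the first $x_i$ slots of each agent $i$ and no other slot of hers. Let $q(e)=\Phi-\Phi_{-e}$ as in Fact~\ref{fact: dual}, and define
\[
p(e)=\frac{q(e)}{p_0},\qquad B_i=\frac{b_i}{p_0},\qquad
\rho_i=\min\bigl(\{k_i\}\cup\{p(e):e\in L_i\}\bigr),\qquad y_i=\lfloor B_i-\rho_ix_i\rfloor .
\]
The numbers $p(e)$ and $\rho_i$ do not depend on $\mu$ and are continuous in $p_0$.

Let $R=(m+1)^2$. A positive number is \emph{critical for $i$} if it equals $(b_i-xb_j/s)/y$ for some $j\in N$ and integers $0\le x\le R$ and $1\le s,y\le R$. In such a linear form, $b_i$ is the only variable with a positive coefficient. Hence, for generic budgets, no number is critical for two agents. We assume this from now on. In particular, $b_i/s\ne b_j/s'$ for $i\ne j$ and $s,s'\le R$. Let $b_{\max}=\max_ib_i$.

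\begin{algorithm}[ht]
\caption{Find a CE for integer ratios}\label{alg: integer}
\begin{algorithmic}[1]
\REQUIRE An instance with integer ratios and generic budgets.
\STATE Cut $[b_{\max}/R,\,2b_{\max}]$ at all critical numbers.
\FOR{the midpoint $p_0$ of each piece}
\STATE Compute $\mu$, $p$ and $(x_i,y_i)_{i\in N}$.
\IF{$\sum_i(x_i+y_i)=m$}
\STATE Let $X_i$ consist of the goods matched to $i$ and $y_i$ goods matched to dummy slots.
\RETURN $(X,\,p_0\cdot p)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The Properties of Algorithm~\ref{alg: integer}.} Throughout, $p_0\in[b_{\max}/R,2b_{\max}]$, so $B_i\le R$.

\begin{lemma}\label{lem: integer prices}
The following properties hold.
\begin{enumerate}
\item All prices are at least $1$. Goods matched to dummy slots cost $1$, goods matched to $i$ cost $\rho_i$, and $\rho_ix_i\le B_i$.
\item Either $\rho_i$ is an integer, or $\rho_i=B_j/s$ for some $j\in N$ and $1\le s\le x_j$.
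\item If $p_0$ is not critical for $i$ and $\rho_i<k_i$, then $x_i=\lfloor B_i/\rho_i\rfloor$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fact~\ref{fact: dual}, $q(e)$ is at least the weight of any uncovered slot adjacent to $e$. The good matched to a slot minimizes $q$ among the neighbors of that slot, and its $q$-value is at most the slot's weight. Some dummy slot is uncovered, so property~1 follows.

Compare $\mu$ with a maximum weight matching of $M\setminus\{e\}$. Their symmetric difference contains a path from $e$ to a slot covered only by $\mu$. Its other components can be switched in either matching, so they do not change the weight. Thus $q(e)$ is the weight of a slot covered by $\mu$, which gives property~2.

Slot $x_i+1$ of agent $i$ is uncovered, so $\rho_i<k_i$ implies $\rho_i\ge B_i/(x_i+1)$. By property~2, equality would make $B_i$ an integer, or give $b_i/(x_i+1)=b_j/s$ with $j\ne i$. The first makes $p_0$ critical for $i$, and the second contradicts genericity. This proves property~3.
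\end{proof}

\begin{lemma}\label{lem: integer clearing}
Algorithm~\ref{alg: integer} finds a base price with $\sum_i(x_i+y_i)=m$.
\end{lemma}
\begin{proof}
Let $\varphi_i(p_0)\in[0,1)$ be the fractional part of $B_i-\rho_i\lfloor B_i/\rho_i\rfloor$. We claim that $\varphi_i$ is continuous at every $p_0$ that is not critical for $i$. This is clear unless $B_i=\rho_ix+y$ for integers $0\le x,y\le R$. In that case $\rho_i$ is not an integer, because $B_i$ is not. So $\rho_i=B_j/s$. Since $p_0$ is not critical for $i$, we get $y=0$, and genericity gives $j=i$ and $s=x$. The continuous function $\rho_ip_0$ only takes values that are integer multiples of $p_0$ or belong to the finite set of quotients $b_j/s$. It therefore stays equal to $b_i/x$ near $p_0$, and $\varphi_i$ vanishes there. This proves the claim.

At a non-critical $p_0$, we have $B_i-\rho_ix_i-y_i=\varphi_i$. For $\rho_i<k_i$ this follows from Lemma~\ref{lem: integer prices}, and for $\rho_i=k_i$ both sides are the fractional part of $B_i$. Hence
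\[
T(p_0):=\sum_i(x_i+y_i)=\sum_iB_i-\sum_e\bigl(p(e)-1\bigr)-\sum_i\varphi_i .
\]
So the integer $T$ is constant inside each piece. At a critical number only one $\varphi_i$ can jump, so $T$ changes by at most $1$. For $p_0>b_{\max}$ we have $T=0$. For $p_0$ slightly above $b_{\max}/R$, the richest agent has $x_i+y_i\ge\lfloor B_i/\rho_i\rfloor\ge m$. Thus $T=m$ on some piece.
\end{proof}

\paragraph{The Running Time of Algorithm~\ref{alg: integer}.} There are $O(n^2R^3)$ pieces. Each requires $m+1$ bipartite matching computations on numbers of polynomial length.

\begin{proof}[Proof of Theorem~\ref{thm: integer}]
At the base price of Lemma~\ref{lem: integer clearing}, exactly $\sum_iy_i$ goods are matched to dummy slots, so $X$ is an allocation. By Lemmas~\ref{lem: greedy} and~\ref{lem: integer prices}, Lemma~\ref{lem: uniform} applies to every agent at prices $p$ and budgets $B_i$. Scaling by $p_0$ gives a CE for the budgets $b_i$, and $X$ is PO by Lemma~\ref{lem: PO}.
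\end{proof}

\section{Equilibria for Half-Integer Ratios}\label{sec: half}

In this section, we prove Theorem~\ref{thm: half}. Let $k=f+\half$ for an integer $f\ge1$. We normalize the base price to $1$, scale the budgets by a factor $\beta$, and guess the discount $t_i$ at which agent $i$ buys liked goods. The guess determines a matching problem, whose marginal costs suggest new discounts. We show that the resulting map is continuous (Section~\ref{sec: graph}), that its fixed points yield prices (Section~\ref{sec: prices}), and that at one of them exactly $m$ goods are demanded (Section~\ref{sec: clearing}).

\subsection{States and the Auxiliary Graph}\label{sec: graph}

The possible values of a type are $0,1,\ldots,f,f+\half,f+1,f+\frac32,\ldots$. We write $W^+$ for the value following $W$. For $V\in\half\Z$ with $V\ge f$, let $\chi(V)$ be the largest count of a type of value $V$. Two liked goods are worth $2f+1$ others. So the counts of the types of value $V$ are exactly the $x\in\{0,\ldots,\chi(V)\}$ with $x\equiv 2V\pmod 2$.

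\begin{lemma}\label{lem: steps}
We have $\chi(V+\half)=\chi(V)\pm1$. For fixed $\rho\in[1,k]$, as $B$ increases, $\dem(B,\rho)$ changes in steps of the form $(0,1)$, $(1,1-\lceil\rho\rceil)$ or $(-1,\lceil\rho\rceil)$.
\end{lemma}
\begin{proof}
Each value has exactly one type with $y\le2f$. It has the largest count and the least $\rho$-cost. The next such type after $(x,y)$ is $(x+1,y-f)$ if $y\ge f$, is $(x-1,y+f+1)$ if $y<f$ and $x\ge1$, and is $(0,y+1)$ otherwise. The last case occurs only at values below $f$, which proves the first statement. For $\rho>f$, the three steps increase the cost by $\rho-f$, $f+1-\rho$ and $1$. These are positive, so the demand visits these types in order. For $\rho\le f$, use Lemma~\ref{lem: greedy}.
\end{proof}

Fix any positive budgets $b$. Let $\beta_0=1/(2\max_ib_i)$ and $\beta_1=(km+2)/\min_ib_i$, and fix $0<\eps<\min\{\frac1{10},\frac13\beta_0\min_ib_i\}$. A \emph{state} is a point $(\beta,t)\in[\beta_0,\beta_1]\times[0,k-1]^n$. For each agent $i$, put
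\[
B_i=\beta b_i,\quad \rho_i=k-t_i,\quad V_i=\half\lfloor 2B_i\rfloor,\quad g_i=V_i+\half-B_i,\quad r_i=\min\Bigl\{1,\frac{\operatorname{dist}(B_i,\frac12\Z)}{\eps}\Bigr\}.
\]
Thus $g_i\in(0,\half]$ is the gap to the next multiple of $\half$. Call $i$ \emph{rising} if $V_i\ge f$ and $\chi(V_i+\half)>\chi(V_i)$.

Let $\xi_i$ be the average count of $\dem(B,\rho_i)$ over the \emph{window} $B\in(B_i-\eps,B_i+\eps)$. For $B$ outside a discrete set, the set of affordable types is locally constant in $\rho_i$. So $\xi_i$ is continuous in the state, by dominated convergence. Put $h_i=\lfloor\xi_i+\frac13\rfloor$ and $\theta_i=\xi_i-h_i\in[-\frac13,\frac23)$. With $\Lambda=km+n$, define
\begin{align*}
\lambda_i&=r_i\,(1-3|\theta_i|)_+, &
u_i&=(1-r_i)\eps+r_i\cdot\begin{cases}g_i&\text{if $i$ is rising,}\\1&\text{otherwise,}\end{cases}\\
\gamma_i&=\lambda_i\min\{g_i,\half-\eps\}, &
\eta_i&=(t_i+u_i)\min\{1,2-3\theta_i\}+3\Lambda(-\theta_i)_+,\\
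\sigma_i&=\lambda_i(\half-\eps g_i).
\end{align*}
Note that $\gamma_i\le\half-\eps$, $\sigma_i<\half$ and $\eta_i>0$. The typical situation is $r_i=1$ and $\theta_i=0$; the remaining terms interpolate between such situations.

\begin{definition}[Auxiliary Graph]
The graph $G$ has a vertex of weight $k-1$ for each good. Agent $i$ has the following \emph{slots}, all adjacent to the goods in $L_i$:
\begin{enumerate}
\item $2\lfloor h_i/2\rfloor$ \emph{paired slots} of weight $\gamma_i$, which are also adjacent to each other;
\item one \emph{unit slot} of weight $\sigma_i$, if $h_i$ is odd;
\item one \emph{spare slot} of weight $\eta_i$.
\end{enumerate}
The paired slots and the unit slot form her set $S_i$ of $h_i$ \emph{base slots}. In a matching, a good or a base slot is \emph{violated} if it is uncovered, and a spare slot is violated if it is covered. The \emph{cost} of a matching is the total weight $w(v)$ of its violated vertices $v$. Let $\OPT$ be the minimum cost, and call a matching of this cost \emph{optimal}.
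\end{definition}

The clique is the usual gadget for a parity constraint. If $x_i$ goods are matched to agent $i$, then $x_i\le h_i+1$, and $x_i-h_i$ has the parity of the number of her violated slots.

For a set $S$ of goods and base slots, let $d(S)\ge0$ be the decrease in $\OPT$ when the weights in $S$ are set to zero. Write $d(e)=d(\{e\})$ and define
\[
\delta_i=\Bigl(\max_{e\in L_i}d(e)-d(S_i)\Bigr)_+\in[0,k-1].
\]
A state is \emph{stable} if $t_i=\delta_i$ for all $i$. An \emph{assignment} maps some of the goods to agents who like them. It is \emph{optimal} if it is induced by an optimal matching.

\begin{lemma}\label{lem: continuity}
Each $\delta_i$ is continuous in the state. An assignment that is optimal along a convergent sequence of states is optimal at the limit.
\end{lemma}
\begin{proof}
Let $c_i(x)$ be the least weight of violated slots of $i$ when exactly $x$ of her slots are matched to goods, truncated at $\Lambda$. Put $c_i(x)=\Lambda$ for $x>h_i+1$. The empty assignment costs less than $\Lambda$. So the optimal assignments are the minimizers of $(k-1)(m-\sum_ix_i)+\sum_ic_i(x_i)$, and the minimum is $\OPT$.

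It suffices to show that $c_i(x)$ is continuous. While $h_i$ is constant the weights are continuous, because $r_i=0$ wherever $g_i$ or the rising status jumps. As $\xi_i$ increases to $h+\frac23$ for an integer $h$, all three weights tend to $0$. So $c_i(x)$ tends to $0$ for $x\le h+1$ and equals $\Lambda$ otherwise. At $\xi_i=h+\frac23$ we have $h_i=h+1$, $\gamma_i=\sigma_i=0$ and $\eta_i\ge\Lambda$, which gives the same function. The argument is unchanged when the weights of a good or of a set $S_j$ are set to zero.
\end{proof}

\paragraph{The Structure of Optimal Matchings.} Fix a state. Let $H$ be $G$ without the spare slots, and let $D$ and $A$ be as in Fact~\ref{fact: GE}. A \emph{component} always means a component $K$ of $H[D]$, and we write $d_K=d(K)$.

\begin{lemma}\label{lem: agents}
If $S_i$ meets $D$, then one of the following holds.
\begin{enumerate}
\item A single component $K$ with $|K|>1$ contains $S_i$ and $L_i\cap D$. We then call $i$ an \emph{inner} agent of $K$.
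\item $L_i\cap D=\emptyset$, and $S_i\cap D$ consists of the unit slot, which is a component by itself.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, the paired slots of $i$ are all in $D$ or all outside $D$. Suppose that $L_i\cap D=\emptyset$. Then they are outside $D$, since components have odd size, and we are in the second case.

Otherwise, take $e\in L_i\cap D$. Every base slot of $i$ lies in $A$ or in the component of $e$. Suppose that she has base slots $s\in D$ and $s'\in A$. A maximum matching missing $s$ matches $s'$ to a vertex of $D$, which must be a good. Rematching this good to $s$ gives a maximum matching missing $s'$, a contradiction. So we are in the first case.
\end{proof}

Call the spare slots and the vertices of $A$ \emph{receivers}. A receiver $a$ has the \emph{fee} $c(a)=w(a)$ if it is a spare slot, and $c(a)=0$ if $a\in A$. Put
\[
\pi(a)=\Bigl(\max_{K\text{ adjacent to }a}d_K-c(a)\Bigr)_+ .
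\]
Given a matching of $G$, an \emph{outlet} of $K$ is a vertex of $K$ that is uncovered or matched to a receiver. Since $|K|$ is odd, every component has an outlet.

\begin{lemma}\label{lem: duality}
We have $d(S)=0$ if $S\cap D=\emptyset$, and $d(S)=d_K$ if $K$ is the only component that $S$ meets. Moreover, $d_K\le w(v)$ for all $v\in K$; $d_K\le\half-\eps$ if $|K|>1$; and $d_K\le\eta_i$ if $i$ is an inner agent of $K$. Every optimal matching has the following properties.
\begin{enumerate}
\item[(M1)] Every uncovered vertex of $H$ of positive weight lies in $D$. Every covered spare slot, and every receiver with $\pi(a)>0$, is matched into $D$.
\item[(M2)] If $v\in K$ is uncovered, then $w(v)=d_K$. If a receiver $a$ is matched into $K$, then $d_K=c(a)+\pi(a)$.
\item[(M3)] A component with $d_K>0$ has exactly one outlet.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w(K)=\min_{v\in K}w(v)$. A \emph{plan} matches some components to distinct adjacent receivers. It pays the fees of the receivers used, and $w(K)$ for each unmatched component $K$.

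We claim that $\OPT$ is the least cost of a plan, for any non-negative weights. Choosing one outlet in each component turns a matching into a plan of no greater cost. Conversely, take a plan. By Facts~\ref{fact: MD} and~\ref{fact: GE}, we can make it cover $A$ without using a new spare slot or unmatching a component. In each component, remove a neighbor of its receiver and match it to that receiver; if the component is unmatched, remove a lightest vertex. Match the rest of the component perfectly, and add a perfect matching of $H-D-A$. The resulting matching costs no more than the plan.

The weights on $H$ enter the cost of a plan only through the numbers $w(K)$. This gives the statements on $d(S)$, and also $d_K\le w(K)$. A factor-critical graph with more than one vertex is not bipartite. Such a component therefore contains a paired slot, so $d_K\le\half-\eps$. The spare slot of an inner agent $i$ of $K$ is adjacent to no other component. It is thus available whenever a plan leaves $K$ unmatched, so $d_K\le\eta_i$.

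Give the edge between $K$ and $a$ the weight $w(K)-c(a)$, dropping negative edges, and apply Fact~\ref{fact: dual}. We have $\OPT=\sum_Kw(K)-\Phi$ and $d_K=w(K)-(\Phi-\Phi_{-K})$. The dual variable of a receiver $a$ is at least our $\pi(a)$, so $\sum_Kd_K-\sum_a\pi(a)\ge\OPT$. Take an optimal matching. Let $o_K\ge1$ be the number of outlets of $K$, and let $A'$ be the set of receivers matched into $D$. Then
\[
\OPT\ge\sum_{v\in D\text{ uncovered}}w(v)+\sum_{a\in A'}c(a)\ge\sum_Ko_Kd_K-\sum_{a\in A'}\pi(a)\ge\sum_Kd_K-\sum_a\pi(a)\ge\OPT .
\]
All inequalities are therefore equalities, which gives (M1)--(M3).
\end{proof}

By Lemmas~\ref{lem: agents} and~\ref{lem: duality}, in a stable state we have
\begin{equation}\label{eq: stable}
t_i=0\ \text{ if $i$ is inner},\qquad t_i=\max_{e\in L_i}d(e)\ \text{ otherwise}.
\end{equation}

\subsection{From Stable States to Equilibria}\label{sec: prices}

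An agent with $t_i=0$ is in exactly one of three cases.
\begin{enumerate}
\item[(I)] $B_i\le k-\eps$. Then $h_i=\theta_i=0$.
\item[(II)] $|B_i-V^*|<\eps$ for some $V^*\in\half\Z$ with $V^*\ge k$. The values demanded in her window are $V^*-\half$ and $V^*$. Hence $\theta_i\ne0$, and their $\chi$-values are $h_i$ and $h_i+\operatorname{sgn}\theta_i$, in some order.
\item[(III)] $B_i>k$ and $r_i=1$. Then $\theta_i=0$, $h_i=\chi(V_i)$, $\gamma_i=g_i$ and $\sigma_i=\half-\eps g_i>\half-\eps$. Also $\eta_i=g_i$ if $i$ is rising, and $\eta_i=1$ otherwise.
\end{enumerate}

\begin{observation}\label{obs: window}
In cases (II) and (III), $|\theta_i|\le\frac13$ implies $h_i=\chi(V_i)$. If $\theta_i<0$, then $\eta_i>\half-\eps$; if moreover $i$ is rising, then $g_i>\half-\eps$.
\end{observation}
\begin{proof}
Only case (II) needs a proof. The value other than $V_i$ is demanded on a fraction $(1-r_i)/2\le\half$ of the window. So $|\theta_i|\le\frac13$ gives $h_i=\chi(V_i)$ and $|\theta_i|=(1-r_i)/2$. This applies when $\theta_i<0$, and then $\eta_i\ge u_i+1-r_i$. If $i$ is not rising, this is at least $1$. If she is rising, the other value must lie below $V_i$, since its $\chi$-value is $h_i-1$. Then $V_i=V^*$ and $\eta_i\ge g_i>\half-\eps$.
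\end{proof}

\begin{definition}[Admissible Types]
If $t_i>0$, the \emph{admissible} types of $i$ are the types $\dem(B,\rho_i)$ with $B$ in her window. If $t_i=0$, a type of value $W$ is admissible and \emph{regular} if $[W,W^+]$ meets $[B_i-\eps,B_i+\eps]$. In case (III), the types of value $V_i+\half$ with positive count are also admissible, and so is $(0,V_i-\half)$ if $V_i\notin\Z$. When they are not regular, we call these types \emph{upgraded} and \emph{downgraded}, respectively.
\end{definition}

In cases (II) and (III), all admissible values lie in $\{V_i-\half,V_i,V_i+\half\}$. Call agent $i$ \emph{lone} if her unit slot is a component $K$ by itself and $d_K>0$. A lone agent likes no good in $D$, so in a stable state she has $t_i=0$.

\begin{lemma}\label{lem: counts}
Consider a stable state and an optimal matching. Every agent $i$ has an admissible type of count $x_i$. More precisely, the following properties hold.
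\begin{enumerate}
\item If $t_i>0$, all her base slots are matched to goods. Every good $e$ matched to her is an outlet and has $d(e)=t_i$. If her spare slot is covered, then $\eta_i\le t_i$ and $\theta_i>0$. Otherwise $\eta_i\ge t_i$.
\item If $i$ is lone with component $K$, then every good in $L_i$ is matched into a component $K'$ with $d_{K'}\ge d_K$. In particular, only her unit slot can be matched to a good.
\item If $t_i=0$ and her spare slot is covered, then $i$ is an inner agent of some $K$, the slot is matched into $K$, and $\eta_i=d_K\le\half-\eps$.
\item In case (III), at most one of her slots is violated. If none is, a type of count $x_i$ has value $V_i$. If a paired or spare slot is violated, then $i$ is an inner agent of some $K$ with $d_K=g_i$, we have $x_i\ge1$, and a type of count $x_i$ has value $V_i+\half$. If the unit slot is violated, then $i$ is lone and $x_i=0$.
\end{enumerate}
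\end{lemma}
\begin{proof}
1. By \eqref{eq: stable}, agent $i$ likes a good in $D$ and is not inner. So $S_i\subseteq A$, and $\pi=t_i$ on $S_i$. Her spare slot has $\pi=(t_i-\eta_i)_+$. All components adjacent to her slots have $d_K\le t_i$. The claims on her slots and goods now follow from (M1) and (M2), noting that $\theta_i\le0$ would give $\eta_i>t_i$. Thus $x_i\in\{\lfloor\xi_i\rfloor,\lceil\xi_i\rceil\}$. By Lemma~\ref{lem: steps}, the counts demanded in her window are consecutive integers. They average to $\xi_i$, so $x_i$ is among them.

2. Every $e\in L_i$ lies in $A$ and has $\pi(e)\ge d_K>0$. Apply (M1) and (M2). Her other slots are not in $D$.

3. The slot is matched into a component $K$ with $d_K\ge\eta_i>0$. By \eqref{eq: stable}, agent $i$ is inner. The rest follows from Lemma~\ref{lem: duality}.

4. All her slots have positive weight. If she is inner, each violated slot gives an outlet of her component $K$ and has weight $d_K$. By (M3) there is at most one such slot. It is not the unit slot, because $\sigma_i>\half-\eps$. If she is not inner, only the unit slot can be violated; then she is lone and $x_i=0$ by property~2. With no violation, $x_i\le h_i$ and $x_i\equiv h_i\pmod2$. A violated paired slot gives the opposite parity and $1\le x_i\le h_i-1\le\chi(V_i+\half)$. A violated spare slot has $\eta_i<1$, so $i$ is rising and $1\le x_i\le h_i+1=\chi(V_i+\half)$. Each possibility yields an admissible type.

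It remains to find a type in cases (I) and (II). In case (I), agent $i$ has no base slot, so $x_i=0$ by property~3, and $(0,\lfloor B_i\rfloor)$ is regular. In case (II), $x_i=h_i+1$ forces $\theta_i>0$, by property~3 and Observation~\ref{obs: window}. So $x_i\le\chi(W)$ for the value $W\in\{V^*-\half,V^*\}$ with $2W\equiv x_i\pmod2$, and we obtain a regular type.
\end{proof}

A \emph{configuration} at a stable state consists of an optimal matching and an admissible type $(x_i,y_i)$ for each agent $i$, where $x_i$ is the number of goods matched to her. Its \emph{excess} is
\begin{equation}\label{eq: excess}
\sum_i(x_i+y_i)-m=\sum_i(kx_i+y_i)+(k-1)\cdot|\{\text{uncovered goods}\}|-km .
\end{equation}

\begin{lemma}\label{lem: equilibrium}
A configuration of excess $0$ yields a CE with a PO allocation, in which all prices are at least $1$, for budgets $B_i'$ with $|B_i'-B_i|\le2\eps$.
\end{lemma}
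\begin{proof}
Give agent $i$ the goods matched to her and $y_i$ uncovered goods. Since the excess is $0$, this is an allocation. Every good has price $k$, with four exceptions:
\begin{enumerate}
\item[(P1)] An uncovered good costs $1$.
\item[(P2)] A good matched to an agent with $t_i>0$ costs $\rho_i=k-t_i$.
\item[(P3)] For each upgraded agent $i$, one of the goods matched to her costs $k-g_i$.
\item[(P4)] A good matched to a lone agent $i$ costs $k+B_i-V_i=k+\half-g_i$.
\end{enumerate}
A good in (P1) or (P2) is an outlet of a component $K$ and costs $k-d_K$. An upgraded agent has $x_i\ge1$ and $x_i\not\equiv h_i\pmod 2$. By Lemma~\ref{lem: counts}, she is an inner agent of a component $K$ with $d_K=g_i$. Her violated slot gives the only outlet of $K$, so all goods matched to her lie in $K$. By (M3), we conclude:
\begin{quote}
$(*)$ Goods outside $D$ cost at least $k$. A component $K$ contains at most one good of price below $k$, and this price is $k-d_K\ge1$.
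\end{quote}

\emph{Optimality.} If $t_i>0$, then the goods in $L_i$ cost at least $\rho_i$ by $(*)$ and \eqref{eq: stable}. Lemma~\ref{lem: uniform} applies with a budget in her window.

Now let $t_i=0$. Every $e\in L_i$ has $d(e)<\half\le k-1$, so she likes no uncovered good, and her bundle has her chosen type. By $(*)$ and \eqref{eq: stable}, every bundle $S$ satisfies $p(S)\ge v_i(S)$, unless she is an inner agent of a component $K$ with a discounted good. In that case $p(S)\ge v_i(S)-d_K$. We distinguish five cases.

\emph{(a) She is upgraded.} She pays $V_i+\half-g_i=B_i$, and a better bundle costs at least $V_i+1-g_i$. Take $B_i'=B_i$.

\emph{(b) She is downgraded.} Her unit slot is uncovered, so she is lone, with $d$-value $\sigma_i>\half-\eps$. By Lemma~\ref{lem: counts}, each $e\in L_i$ is matched into a component of $d$-value at least $\sigma_i$. This component is a single vertex, and hence the unit slot of a lone agent $j$. We get $\half-\eps g_j\ge\sigma_j\ge\sigma_i=\half-\eps g_i$, so $g_j\le g_i$ and $p(e)\ge k+B_i-V_i$. A better bundle has value at least $V_i\notin\Z$. It costs at least $B_i$ if it contains a liked good, and at least $V_i+\half$ otherwise. She pays $V_i-\half$, so we can take $B_i'=B_i-\eps$.

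\emph{(c) She is lone and her unit slot is covered.} Then $x_i=1$. Since $\sigma_i>0$, Observation~\ref{obs: window} gives $\chi(V_i)=h_i$, which is odd. So her value is $V_i$ and she pays $B_i$. A better bundle costs at least $V_i+\half$. Take $B_i'=B_i$.

\emph{(d) She is regular and an inner agent of a component $K$ with a discounted good.} The only outlet of $K$ is the one responsible for that discount, so none of her slots is violated. Her base slots have weight at least $d_K>0$, so $h_i=\chi(V_i)$ by Observation~\ref{obs: window}. Thus her value is $V_i$, and she pays $V_i$. Every better bundle costs at least $V_i+\half-d_K\ge V_i+\eps$.

We claim that it also costs at least $B_i-\eps$. This holds whenever $d_K\le g_i+\eps$. If $h_i\ge2$, then $d_K\le\gamma_i\le g_i$. If she is rising and $\theta_i\ge0$, then $d_K\le\eta_i\le u_i\le g_i+\eps$. If she is rising and $\theta_i<0$, then $d_K\le\half-\eps<g_i$ by Observation~\ref{obs: window}. In the remaining case, $h_i=1$ and $\chi(V_i+\half)=0$. A bundle of value $V_i+\half$ then contains no liked good, so every better bundle costs at least $V_i+\half>B_i$. This proves the claim. Take $B_i'=\max\{V_i,B_i-2\eps\}$.

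\emph{(e) Otherwise.} She is regular, pays exactly her value $W$, and faces $p(S)\ge v_i(S)$ for all $S$. Take any $B_i'\in[W,W^+)$ within $2\eps$ of $B_i$.

\emph{Pareto optimality.} Let $p'(e)=p(e)$ if $p(e)\le f$, and $p'(e)=k$ otherwise. For an agent with $t_i\ge\half$, Lemma~\ref{lem: uniform} still applies at $p'$. An agent with $t_i<\half$ likes only goods with $d(e)<\half$, and these have $p'(e)=k$. For her, $p'(S)\ge v_i(S)$ for all $S$, with equality for $X_i$. So every bundle $X_i$ is cheapest at $p'$, and Lemma~\ref{lem: PO} applies.
\end{proof}

\subsection{Clearing the Market}\label{sec: clearing}

We now show that the excess cannot jump over zero.

\begin{lemma}\label{lem: interval}
The excesses of the configurations at a stable state form a non-empty set of consecutive integers.
\end{lemma}
\begin{proof}
Configurations exist by Lemma~\ref{lem: counts}. Two admissible types of an agent with the same count $x$ differ by at most $1$ in $y$. For $t_i>0$, this holds because $y=\lfloor B-\rho_ix\rfloor$ with $B$ in her window. For $t_i=0$, it holds because admissible values differ by less than $2$. So the excesses for a fixed matching are consecutive.

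The symmetric difference of two optimal matchings consists of alternating paths and cycles, and switching any of them preserves optimality. It therefore suffices to consider optimal matchings that differ in one path or cycle, and to choose types for which their excesses differ by at most $1$.

For agents with $t_i=0$, use the types found in the proof of Lemma~\ref{lem: counts}. The value of such a type depends only on which of her slots are violated. It changes by at most $\half$ for each slot whose status changes. For an agent with $t_i>0$, only the spare slot can change status. If it does not, keep her type. If it does, then $\eta_i=t_i$ and $h_i<\xi_i<h_i+1$. Her window then contains a step of the demand between the counts $h_i$ and $h_i+1$. Use the two types at this step. By Lemma~\ref{lem: steps}, violating her spare slot adds to her value an element of
\[
J(t_i)=\bigl\{k-\lceil k-t_i\rceil,\ k-\lceil k-t_i\rceil+1\bigr\}.
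\]
Likewise, violating a good adds $k-1\in J(k-1)$ to the right-hand side of \eqref{eq: excess}.

Switching a cycle changes no status, so the excess is unchanged. Switching a path changes the status of its two ends only. They have the same weight $w$, because the cost is unchanged. If $w<\half$, both ends are slots. Each changes \eqref{eq: excess} by at most $\half$, since $J(w)=\{-\half,\half\}$. If $w\ge\half$, each end is a good or the spare slot of an agent with $t_i=w$, by Lemma~\ref{lem: counts}. One end becomes violated and the other ceases to be. So \eqref{eq: excess} changes by the difference of two elements of $J(w)$, which is at most $1$ in absolute value.
\end{proof}

\begin{lemma}\label{lem: zero}
Some stable state has a configuration of excess $0$.
\end{lemma}
\begin{proof}
Suppose not. The set $Z$ of stable states is compact by Lemma~\ref{lem: continuity}. By Lemma~\ref{lem: interval}, all excesses at a state $z\in Z$ have the same sign $\psi(z)\in\{-1,1\}$.

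We claim that $\psi$ is continuous. Otherwise, there are stable states $z^\nu\to z$ with $\psi(z^\nu)\ne\psi(z)$. Choose a configuration at each $z^\nu$. Passing to a subsequence, we may assume that they all have the same assignment and the same types. The assignment is optimal at $z$ by Lemma~\ref{lem: continuity}. For each agent, we find a type of count $x_i$ that is admissible at $z$ and at all late $z^\nu$, which gives a contradiction.

If $t_i>0$ at $z$, take a type $\dem(B,\rho_i)$ of count $x_i$ that is admissible at $z$. Increasing $B$ slightly, we may assume that it is not the $\rho_i$-cost of any type. The type then stays admissible near $z$.

If $t_i=0$ at $z$, keep the type of the sequence, and let $W$ be its value. Among states with $t_i=0$, admissibility is a closed condition. At a state $z^\nu$ with $t_i^\nu>0$, the type has $\rho_i^\nu$-cost below $B_i^\nu+\eps$, and $W^+>B_i^\nu-\eps$. If this happens infinitely often, the type is regular at $z$. This proves the claim.

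If $\beta=\beta_0$, only $(0,0)$ is admissible, so $\psi=-1$. If $\beta=\beta_1$, every admissible value is at least $B_i-1-\eps>km$, so $\psi=1$. By Tietze's theorem, extend $\psi$ continuously to all states. Consider the continuous map
\[
(\beta,t)\longmapsto\Bigl(\min\bigl\{\beta_1,\max\{\beta_0,\beta-\psi(\beta,t)\}\bigr\},\ \delta(\beta,t)\Bigr).
\]
By Brouwer's theorem it has a fixed point, which is a stable state. At this point, $\psi=1$ forces $\beta=\beta_0$, and $\psi=-1$ forces $\beta=\beta_1$. Both are impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: half}]
Apply Lemmas~\ref{lem: zero} and~\ref{lem: equilibrium}, and divide all prices and budgets by $\beta$. We obtain a CE with a PO allocation for positive budgets within $2\eps/\beta_0$ of $b$. Since $b$ is arbitrary and $\eps$ can be arbitrarily small, Lemma~\ref{lem: dense} completes the proof.
\end{proof}

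\begin{corollary}\label{cor: EFX}
Every instance covered by Theorem~\ref{thm: integer} or Theorem~\ref{thm: half} has a CE whose allocation is EFX and PO, for some budgets arbitrarily close to equal.
\end{corollary}
\begin{proof}
Suppose that any two budgets differ by at most the lowest price. Then agent $i$ can afford $X_j\setminus\{e\}$ for all $j$ and $e\in X_j$, so the allocation is EFX. In Section~\ref{sec: integer}, all prices are at least $b_{\max}/R$, so any generic budgets close enough to equal will do. In this section, start from equal budgets $b$. The budgets of Lemma~\ref{lem: equilibrium} then differ by at most $4\eps<1$.
\end{proof}

\section{Conclusion}\label{sec: conclusion}

We have determined the ratios for which bivalued Fisher markets can always be cleared at generic budgets.
\begin{enumerate}
\item \textbf{Existence.} If $2k$ is an integer, a Pareto optimal CE exists for generic budgets. For integer ratios, including agent-specific ones, it can be found in polynomial time for generic rational budgets.
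\item \textbf{Non-existence.} For every other $k$, some instance has no CE on a whole neighborhood of equal budgets.
\end{enumerate}

\paragraph{Future Directions.} Our proof for half-integer ratios gives no polynomial-time algorithm, and finding one is the most immediate question. The proof also uses a common ratio, so agent-specific ratios in $\half\Z$ remain open. Finally, the number of agents in our counterexample depends on $k$. We do not know the smallest number of agents for which existence fails.

\begin{thebibliography}{99}

\bibitem{Akrami22} H.~Akrami, B.~R. Chaudhury, M.~Hoefer, K.~Mehlhorn, M.~Schmalhofer, G.~Shahkarami, G.~Varricchio, Q.~Vermande, and E.~van Wijland. Maximizing Nash social welfare in 2-value instances: Delineating tractability. arXiv:2207.10949.

\bibitem{ABFHV21} G.~Amanatidis, G.~Birmpas, A.~Filos-Ratsikas, A.~Hollender, and A.~A. Voudouris. Maximum Nash welfare and other stories about EFX. \emph{Theoretical Computer Science}, 863, 2021.

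\bibitem{BEF21} M.~Babaioff, T.~Ezra, and U.~Feige. Fair-share allocations for agents with arbitrary entitlements. In \emph{EC}, 2021.

\bibitem{BNT21} M.~Babaioff, N.~Nisan, and I.~Talgam-Cohen. Competitive equilibrium with indivisible goods and generic budgets. \emph{Mathematics of Operations Research}, 46(1), 2021.

\bibitem{BK19} S.~Barman and S.~K. Krishnamurthy. On the proximity of markets with integral equilibria. In \emph{AAAI}, 2019.

\bibitem{BKV18} S.~Barman, S.~K. Krishnamurthy, and R.~Vaish. Finding fair and efficient allocations. In \emph{EC}, 2018.

\bibitem{BuLLLT24} X.~Bu, Z.~Li, S.~Liu, X.~Lu, and B.~Tao. Best-of-both-worlds fair allocation of indivisible and mixed goods. In \emph{WINE}, 2024.

\bibitem{Budish11} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem{Demange82} G.~Demange. Strategyproofness in the assignment market game. Working paper, \'Ecole Polytechnique, 1982.

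\bibitem{Personalized27} \emph{EFX and Pareto optimality for personalized bivalued goods}. arXiv:2612.48002.

\bibitem{GargM21} J.~Garg and A.~Murhekar. Computing fair and efficient allocations with few utility values. In \emph{SAGT}, 2021.

\bibitem{Leonard83} H.~B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 91(3), 1983.

\bibitem{LiuZhang26} H.~Liu and Z.~Zhang. Revisiting fair and efficient allocations for bivalued goods. arXiv:2604.08345, 2026.

\bibitem{LP86} L.~Lov\'asz and M.~D. Plummer. \emph{Matching Theory}. North-Holland, 1986.

\bibitem{SegalHalevi20} E.~Segal-Halevi. Competitive equilibrium for almost all incomes: Existence and fairness. \emph{Autonomous Agents and Multi-Agent Systems}, 34, 2020.

\bibitem{Varian74} H.~R. Varian. Equity, envy, and efficiency. \emph{Journal of Economic Theory}, 9(1), 1974.

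\bibitem{Zhang26} Y.~Zhang. Exact MMS allocations under personalized bivalued valuations: Goods and chores. arXiv:2608.15822, 2026.

\end{thebibliography}

\appendix

\section{A Counterexample}\label{sec: counterexample}

The construction rests on the following arithmetic property.

\begin{lemma}\label{lem: arithmetic}
If $2k\notin\Z$, there are integers $s>j\ge1$ with $kj\notin\Z$ and $\lfloor ks\rfloor/s<\lfloor kj\rfloor/j$.
\end{lemma}
\begin{proof}
Writing $\{z\}$ for the fractional part, we need $j\{ks\}>s\{kj\}>0$. If $k$ is rational, its reduced denominator is some $d\ge3$. Choose $j\ge d$ with $\{kj\}=1/d$, and then $s$ with $j<s<j+d$ and $\{ks\}=2/d$. The inequality holds because $s<2j$. If $k$ is irrational, its multiples are dense modulo $1$. Choose $j>1/\{k\}$ with $\{kj\}<1-\{k\}$, and let $s=j+1$. Then $j\{ks\}-s\{kj\}=j\{k\}-\{kj\}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: counterexample}]
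Take $j$ and $s$ from Lemma~\ref{lem: arithmetic}, and put $Y=\lfloor kj\rfloor$ and $Q=\lfloor ks\rfloor$. Then $sY-jQ\ge1$. There are $2j$ groups of $s+1$ agents, so $n=2j(s+1)$. Each group has its own $s$ goods, which are liked by exactly the members of that group. There are also $P=nY-2jQ-1$ \emph{plain} goods that nobody likes. Since $Q<sY$, we have $P\ge Y$.

Let $\tau=1/(nY)$, and suppose that a CE exists for budgets as in the theorem. After scaling, $Y\le b_i\le Y+1/n$ for all $i$.

We first show that some agent has value below $Y$. Otherwise, an agent with $x_i$ liked goods holds at least $Y-(k-1)x_i$ goods. Each group then holds at least $\lceil(s+1)Y-(k-1)s\rceil=(s+1)Y-Q+s$ goods. Together the groups hold at least $nY-2jQ+2js=m+1$ goods, which is impossible.

This agent prefers any $Y$ goods to her bundle, so any $Y$ goods cost more than $Y$. By averaging, any $\ell\ge Y$ goods cost more than $\ell$. In particular, the plain goods cost more than $P$, and no agent can afford $Y+1$ goods.

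Each group has a member who holds no liked good, and her value is at most $Y<kj$. So any $j$ goods of her group cost more than $Y$. By averaging, the $s$ goods of the group cost more than $sY/j\ge Q+1/j$. Altogether,
\[
p(M)>2j\Bigl(Q+\frac1j\Bigr)+P=nY+1\ge\sum_ib_i .
\]
Hence the agents cannot pay for all the goods, a contradiction.
\end{proof}

\end{document}
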